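# On a Short Proof of Convergence for Singular Liouville Dynamic Mode Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Abudia, Rosenfeld, and Kamalapurkar that singular Liouville dynamic mode decomposition recovers a polynomial vector field uniformly on a compact set. One of the two projections that define the method is shown to cancel. The model is then the orthogonal projection of the vector field onto the span of the occupation kernels, and it converges because those spans increase to a dense subspace. Neither compactness nor boundedness of the Liouville operator is used. Two hypotheses of the original theorem are removed, one of which can never be satisfied. The same cancellation gives convergence of the finite-rank operators in norm.

## 1. Introduction

Dynamic mode decomposition (DMD) models a nonlinear system by compressing an associated linear operator to subspaces built from data. For Koopman operators, such compressions are known to converge in the strong operator topology (Korda and Mezić, 2018). Rosenfeld and Kamalapurkar (2023) obtained convergence in norm for the Liouville operator $A_fg=\nabla g\cdot f$ by letting it act between two different Bargmann–Fock spaces, $H_d$ and $H_r$, with parameters $\mu_r<\mu_d$.

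Abudia et al. (2024) built on that work to develop singular Liouville DMD (SLDMD), which projects the input of $A_f$ onto kernel differences and the output onto occupation kernels. Their main result, Theorem 5, assumes that $f$ is polynomial, that $\mu_r<\mu_d$, and that the two families span dense subspaces of $H_d$ and $H_r$. It concludes that the SLDMD model converges to $f$ uniformly on a compact set.

Their proof combines compactness of differentiation with boundedness of multiplication to make $A_f$ compact. Auxiliary finite-rank operators then yield convergence in norm, from which convergence of the model follows. The formula for the model is derived separately, through a singular value decomposition. Abudia et al. (2025) take the same route for control-affine systems. The approximation step can be shortened by the standard argument for compact operators (see, e.g., Xu et al., 2025, Proposition 4.14), or replaced by a strong convergence argument as in Morrison et al. (2023). Both alternatives still need a bound on $A_f$ and control of the error caused by the input projection.

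In this paper, the input projection is shown to cause no error at all. The theorem and the formula for the model then follow from elementary properties of the output projection. The ordering of the parameters and the density of the kernel differences are not needed. Removing the latter matters, because the kernel differences never span a dense subspace (Section 5.1).

The ingredients are known. The adjoint relation (5) below is from Rosenfeld et al. (2019, 2022). The cancellation is the transposed form of the observation in Rosenfeld and Kamalapurkar (2023, Section 6) that $A_f^*$ maps one data subspace onto the other. Vector fields have been fitted with occupation kernels in occupation kernel regression (OKR) (Li and Rosenfeld, 2020) and in motion tomography (Russo et al., 2021). Treating a generalized interpolant as an orthogonal projection is classical (Wendland, 2004, Chapter 16; Albrecht and Iske, 2024), and Köhne et al. (2025) analyze kernel extended DMD from that viewpoint. The contribution here is the reduction of the SLDMD theorem to that setting.

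The proof consists of Propositions 1 and 2 and Theorem 1. It relies on the three Hilbert space facts recalled next.

## 2. Reproducing Kernel Hilbert Spaces and Projections

If $H$ is a real reproducing kernel Hilbert space (RKHS) with kernel $K$, then $u(x)=\langle u,K(\cdot,x)\rangle_H$ for $u\in H$, and the Cauchy–Schwarz inequality gives

$$|u(x)|^2\le K(x,x)\,\|u\|_H^2. \tag{1}$$

Given $v_1,v_2,\ldots\in H$, write $v^M=(v_1,\ldots,v_M)^\top$. Let $G_{v^M}$ be the Gram matrix of these $M$ vectors and $P_{v^M}$ the orthogonal projection onto their span. The projection is characterized by orthogonality of the residual, so for $a\in\mathbb R^M$,

$$a^\top v^M=P_{v^M}u\iff G_{v^M}a=b,\qquad b:=\big(\langle u,v_i\rangle_H\big)_{i=1}^M. \tag{2}$$

Since the projection exists, this linear system is consistent. Hence $a=G_{v^M}^+b$ is a solution, where $+$ denotes the Moore–Penrose pseudoinverse.

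Finally, $\|u-P_{v^M}u\|_H$ is the distance from $u$ to $\operatorname{span}v^M$, and these spans increase with $M$. Therefore,

$$u\in\overline{\operatorname{span}}\{v_i\}_{i=1}^\infty\implies\lim_{M\to\infty}\|u-P_{v^M}u\|_H=0. \tag{3}$$

## 3. Liouville Operators and Occupation Kernels

For $\mu>0$, the real Bargmann–Fock space $F^2_\mu(\mathbb R^n)$ is the RKHS with kernel $\exp(x^\top y/\mu)$. In multi-index notation, it consists of the power series $u(x)=\sum_\alpha a_\alpha x^\alpha$ with

$$\|u\|^2=\sum_{\alpha\in\mathbb N^n}a_\alpha^2\,\mu^{|\alpha|}\alpha!<\infty.$$

These series converge absolutely on all of $\mathbb R^n$, and they include every polynomial.

Throughout, $H_d=F^2_{\mu_d}(\mathbb R^n)$ and $H_r=F^2_{\mu_r}(\mathbb R^n)$, with kernels $K_d$ and $K_r$ and arbitrary parameters $\mu_d,\mu_r>0$. The vector field $f=(f_1,\ldots,f_n)^\top$ has polynomial components, and $X\subset\mathbb R^n$ is compact. The Liouville operator $A_fg=\nabla g\cdot f$ is defined on the linear subspace

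$$\mathcal D(A_f)=\{g\in H_d:\nabla g\cdot f\in H_r\}.$$

The coordinate functions $h_j(x)=x_j$ belong to $\mathcal D(A_f)$, and $A_fh_j=f_j$.

The data are solutions $\gamma_i:[0,T_i]\to X$, $i=1,2,\ldots$, of $\dot x=f(x)$. Each determines a *kernel difference* $d_i\in H_d$ and an *occupation kernel* $r_i\in H_r$, defined by

$$d_i=K_d(\cdot,\gamma_i(T_i))-K_d(\cdot,\gamma_i(0)),\qquad \langle u,r_i\rangle_{H_r}=\int_0^{T_i}u(\gamma_i(t))\,\mathrm dt\quad(u\in H_r).$$

The integral is a bounded functional by (1), so $r_i$ exists by the Riesz representation theorem. For $g\in\mathcal D(A_f)$, the chain rule gives

$$(A_fg)(\gamma_i(t))=\frac{\mathrm d}{\mathrm dt}\,g(\gamma_i(t)), \tag{4}$$

and integration over $[0,T_i]$ yields

$$\langle A_fg,r_i\rangle_{H_r}=g(\gamma_i(T_i))-g(\gamma_i(0))=\langle g,d_i\rangle_{H_d}. \tag{5}$$

The next proposition serves only to check that the method is well defined.

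**Proposition 1.** *Every $d_i$ belongs to $\mathcal D(A_f)$.*

*Proof.* The function $d_i$ is a difference of two exponentials $e^{z^\top x}$, so $\nabla d_i\cdot f$ is a finite linear combination of functions $x^\beta e^{z^\top x}$. Since $(\alpha+\beta)!\le2^{|\alpha|+|\beta|}\alpha!\,\beta!$,

$$\big\|x^\beta e^{z^\top x}\big\|_{H_r}^2=\sum_\alpha\frac{z^{2\alpha}}{(\alpha!)^2}\,\mu_r^{|\alpha|+|\beta|}(\alpha+\beta)!\le(2\mu_r)^{|\beta|}\beta!\,e^{2\mu_r\|z\|_2^2}<\infty.\qquad\square$$

## 4. The Finite-rank Representation

Given $M$ trajectories, SLDMD replaces $A_f$ by $P_{r^M}A_fP_{d^M}$, which is defined on all of $H_d$ by Proposition 1. According to (5), the occupation kernels detect only the increments of $g$ along the trajectories. The projection $P_{d^M}$ preserves these increments, so it can be dropped.

**Proposition 2.** *For every $M$ and every $g\in\mathcal D(A_f)$,*

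$$P_{r^M}A_fP_{d^M}\,g=P_{r^M}A_f\,g.$$

*Proof.* The function $w=g-P_{d^M}g$ lies in $\mathcal D(A_f)$ and is orthogonal to $d_1,\ldots,d_M$. By (5), $A_fw$ is orthogonal to $r_1,\ldots,r_M$. Hence $P_{r^M}A_fw=0$. $\square$

The next section applies this identity to the coordinate functions.

## 5. Convergence of the SLDMD Model

The SLDMD model is the vector field $\hat f_M$ with components

$$\hat f_{M,j}:=P_{r^M}A_fP_{d^M}h_j,\qquad j=1,\ldots,n.$$

Let $D\in\mathbb R^{n\times M}$ be the matrix whose $i$-th column is $\gamma_i(T_i)-\gamma_i(0)$. The following statement contains Theorem 5 of Abudia et al. (2024), along with their formula for the model.

**Theorem 1.** *Let $\mu_d,\mu_r>0$ and let $f$ have polynomial components. For every $M$,*

$$\hat f_{M,j}=P_{r^M}f_j\quad(j=1,\ldots,n),\qquad\hat f_M(x)=D\,G_{r^M}^+\,r^M(x). \tag{6}$$

*If the span of $\{r_i\}_{i=1}^\infty$ is dense in $H_r$, or if its closure merely contains $f_1,\ldots,f_n$, then*

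$$\lim_{M\to\infty}\ \sup_{x\in X}\big\|\hat f_M(x)-f(x)\big\|_2=0.$$

*Proof.* Proposition 2 with $g=h_j$ gives $\hat f_{M,j}=P_{r^M}f_j$. Equation (5) with $g=h_j$ gives $\langle f_j,r_i\rangle_{H_r}=D_{ji}$, so the matrix formula follows from (2) and the symmetry of $G_{r^M}^+$. By (1),

$$\sup_{x\in X}\big\|\hat f_M(x)-f(x)\big\|_2^2\le\Big(\max_{x\in X}e^{\|x\|_2^2/\mu_r}\Big)\sum_{j=1}^n\big\|f_j-P_{r^M}f_j\big\|_{H_r}^2,$$

and the right-hand side tends to zero by (3). $\square$

This completes the proof of the main theorem. The rest of the paper examines its hypotheses and recovers two companion results.

### 5.1 The Density Hypotheses

The original theorem also assumes that $\{d_i\}_{i=1}^\infty$ spans a dense subspace of $H_d$. This never happens, since $1\in H_d$ and $\langle1,d_i\rangle_{H_d}=1-1=0$ for all $i$. Read literally, the original statement is therefore vacuous. The proof above makes no use of that fact.

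Discarding the constants does not repair the hypothesis in general. By (5), every first integral in $H_d$ is orthogonal to every $d_i$. An example is the energy $x_2^2/2-x_1^2/2+x_1^4/4$ of the Duffing oscillator $\dot x_1=x_2$, $\dot x_2=x_1-x_1^3$, which is the system simulated by Abudia et al. (2024).

In contrast, the hypothesis retained in Theorem 1 can be met for every polynomial $f$ whenever $X$ has nonempty interior. It suffices to use short trajectories, as suggested by Rosenfeld and Kamalapurkar (2023, Section 6). A related statement is Proposition 3 of Abudia et al. (2025).

**Proposition 3.** *If $0<T_i\to0$ and the closure of $\{\gamma_i(0)\}_{i=1}^\infty$ contains an open ball $B$, then the span of $\{r_i\}_{i=1}^\infty$ is dense in $H_r$.*

*Proof.* Let $u\in H_r$ be orthogonal to every $r_i$. The continuous function $u\circ\gamma_i$ has integral zero, so $u$ vanishes at some point $y_i$ of the $i$-th trajectory. Moreover,

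$$\|y_i-\gamma_i(0)\|_2\le T_i\max_{x\in X}\|f(x)\|_2\to0.$$

Each point of $B$ is the limit of a subsequence of $(\gamma_i(0))$, and hence of $(y_i)$. Thus $u$ vanishes on $B$. Since $u$ is real analytic on $\mathbb R^n$, it is zero. $\square$

## 6. Convergence in Norm

Abudia et al. (2024) establish norm convergence of the finite-rank operators on the way to their main theorem. Although Theorem 1 does not need it, this conclusion also follows from Proposition 2, with no assumption on the kernel differences.

**Theorem 2.** *If $\mu_r<\mu_d$, then $\mathcal D(A_f)=H_d$. If, in addition, the span of $\{r_i\}_{i=1}^\infty$ is dense in $H_r$, then $P_{r^M}A_fP_{d^M}\to A_f$ in the operator norm from $H_d$ to $H_r$.*

*Proof.* The functions $e_\alpha=x^\alpha/(\mu_d^{|\alpha|}\alpha!)^{1/2}$ form an orthonormal basis of $H_d$, and $A_f$ is a finite linear combination of operators $x^\beta\partial_j$. The function $x^\beta\partial_jx^\alpha$ is zero if $\alpha_j=0$, and equals $\alpha_jx^{\alpha+\beta}/x_j$ otherwise. Consequently,

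$$\|x^\beta\partial_je_\alpha\|_{H_r}^2\le\alpha_j^2\,\frac{\mu_r^{|\alpha|+|\beta|-1}(\alpha+\beta)!}{\mu_d^{|\alpha|}\,\alpha!}\le\mu_r^{|\beta|-1}\big(|\alpha|+|\beta|\big)^{|\beta|+2}\Big(\frac{\mu_r}{\mu_d}\Big)^{|\alpha|}.$$

At most $(k+1)^n$ multi-indices satisfy $|\alpha|=k$, so $\sum_\alpha\|A_fe_\alpha\|_{H_r}^2<\infty$.

Let $g=\sum_\alpha c_\alpha e_\alpha\in H_d$. By the Cauchy–Schwarz inequality, $\sum_\alpha c_\alpha A_fe_\alpha$ converges absolutely in $H_r$, and hence pointwise. Its sum is $\nabla g\cdot f$, because power series can be differentiated term by term. Thus $g\in\mathcal D(A_f)$. Proposition 2 now gives

$$\begin{aligned}\big\|(A_f-P_{r^M}A_fP_{d^M})g\big\|_{H_r}^2&=\Big\|\sum_\alpha c_\alpha(I-P_{r^M})A_fe_\alpha\Big\|_{H_r}^2\\&\le\|g\|_{H_d}^2\sum_\alpha\big\|(I-P_{r^M})A_fe_\alpha\big\|_{H_r}^2.\end{aligned}$$

The last sum does not depend on $g$. Each of its terms is at most $\|A_fe_\alpha\|_{H_r}^2$ and, under the density hypothesis, tends to zero by (3). The sum tends to zero by dominated convergence. $\square$

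## 7. Occupation Kernel Regression

The OKR model with regularization parameter $\lambda>0$ is $C\,r^M(x)$, where $C\in\mathbb R^{n\times M}$ solves

$$C\,(G_{r^M}+\lambda I_M)=D.$$

Since $D_{ji}=\langle f_j,r_i\rangle_{H_r}$, the $j$-th row of this equation at $\lambda=0$ is the system (2) for $u=f_j$. It is therefore solvable even when $G_{r^M}$ is singular, and every solution represents $P_{r^M}f_j$. By (6), unregularized OKR and SLDMD give the same model. The equivalence observed by Abudia et al. (2024) thus holds because both methods compute the orthogonal projection of $f$.

## 8. Conclusion

The projection onto kernel differences has no effect on the SLDMD representation. As a result, each component of the model is the best approximation in $H_r$ of the corresponding component of $f$ by occupation kernels. Uniform convergence follows for all kernel parameters under a single density hypothesis that can be satisfied. The condition $\mu_r<\mu_d$ is used only for convergence of the operators in norm. Like the original theorem, these results assume exact trajectories and exact integrals.
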